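\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{definition}{\it Definition}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}
\newtheorem{observation}{\it Observation}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\n}{\boldsymbol{\xi}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\et}{\boldsymbol{\eta}}

\begin{document}

\title{Fundamental Limits of Multi-Step Prediction:\\ From Entropy Power to Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
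\maketitle

\begin{abstract}
One step ahead, no predictor of a stationary process has a mean-square error below $\nu=e^{-2J_\infty}$ times that of the best linear predictor, where $J_\infty$ is the negentropy rate. We ask what the limit is $m$ steps ahead. For every spectrum and every $\nu$ we find it exactly: it is the least energy in the first $m$ taps of a causal spectral factor whose leading tap is the square root of the entropy power. The worst-case factor is $\nu^m$, even among moving averages of i.i.d.\ noise. For moving averages of a fixed noise, with unit variance and Fisher information $F$, the best factor decreases to exactly $1/F$. We determine this factor within absolute constants for all log-concave noises and all horizons, and its $1/m$ correction within a factor of two for smooth symmetric noises. With uniform noise, nonlinear prediction saves less than $30\%$ one step ahead, yet it can divide the error by a factor of order $m$, and no more, $m$ steps ahead.
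\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{inear} prediction theory expresses the error at every horizon through the spectrum. If $c_0,c_1,\ldots$ are the taps of the minimum-phase spectral factor, the best linear $m$-step predictor has mean-square error $L_m=c_0^2+\cdots+c_{m-1}^2$, and the Kolmogorov--Szeg\H{o} formula evaluates $L_1$. For a non-Gaussian process the error $P_m$ of the best nonlinear predictor may be smaller, and information theory limits the gain. The generalized Kolmogorov--Szeg\H{o} bound of Fang and Zhu \cite[Sec.~III-C]{FZ} reads, for squared error,
\begin{equation}\label{one}
P_1\ge \nu L_1,\qquad \nu=e^{-2J_\infty},
\end{equation}
where $J_\infty$ is the negentropy rate in nats. For a moving average of unit-variance i.i.d.\ noise, $\nu$ is the entropy power of the noise, and \eqref{one} goes back to Kanter \cite{Kanter} and to Shepp, Slepian, and Wyner \cite{SSW}.

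In this paper we ask what replaces \eqref{one} when $m\ge2$. The $m$-step bound of \cite{ITW} involves the entropy of a sample given the past $m$ steps earlier, which the spectrum and the negentropy rate do not determine. The obvious guess $P_m\ge\nu L_m$ is false. We find the exact infimum of $P_m$ for each spectrum and each $\nu$, as the value of a convex program (Theorem~\ref{exact} and Corollary~\ref{program}). It follows that the best inequality valid for all spectra is $P_m\ge\nu^mL_m$.

We then fix the noise distribution and let $K_m$ be the infimum of $P_m/L_m$ over all its moving averages. A single entropic bound on $K_m$ contains both Kanter's inequality and a Cram\'er--Rao inequality (Theorem~\ref{entropic}). For every noise, $K_m$ decreases to the reciprocal of the Fisher information (Theorem~\ref{limit}). Thus entropy governs the one-step bound, but Fisher information is the sharp constant over all horizons. Theorems~\ref{logconcave} and~\ref{smooth} give the dependence on $m$.

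Section~II collects notation and tools. Section~III treats a given spectrum and negentropy rate, Section~IV a given noise, and Section~V the rates in the horizon. Section~VI concludes.

Some further credits are due. For linear state-space models, the lower bound by inverse Fisher information is a form of the posterior Cram\'er--Rao bound \cite{TMN,HG}. What is new here is its sharpness for every noise and its improvement at finite horizons. That discrete noise can make a nonminimum-phase model predictable is classical \cite{Rosenblatt}. The counting argument in Proposition~\ref{plate} is in the spirit of anytime coding \cite{SM}, and the staggered delays in Proposition~\ref{stagger} resemble diagonal layering \cite{Foschini}. We also use Le Cam's one-step correction, Cram\'er--Rao bounds with variable weights \cite{BMZ}, and the Hellinger modulus of location estimation \cite{IH}.

\section{Preliminaries}

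Random quantities are in boldface. Processes are real, are indexed by $\mathbb Z$, and have finite variance. Logarithms are natural. We write $\|\cdot\|_p$ for the $\mathcal L_p$ norm of a random variable or of one sample of a stationary process, $\|\cdot\|=\|\cdot\|_2$, and $\mmse(\x|\mathcal G)=\|\x-\E(\x|\mathcal G)\|^2$. The letter $\z$ always denotes standard Gaussian variables independent of the rest. Integrals over frequency are taken against $d\omega/2\pi$ on $[-\pi,\pi]$.

A filter is a real sequence $a\in\ell^2(\mathbb Z)$, identified with $a(z)=\sum_ja_jz^j$ on $z=e^{-i\omega}$. It is \emph{all-pass} if $|a|=1$ a.e. For causal $a$ put $E_m(a)=\sum_{j=0}^{m-1}a_j^2$.

\begin{definition}
Let $\y$ be zero-mean and stationary, with a spectral density $S$ such that $\int\log S>-\infty$. Let $c$ be the outer (minimum-phase) filter with $|c|^2=S$ and $c_0>0$. Put
\[
P_m=\mmse(\y_{m-1}|\y_{<0}),\qquad L_m=E_m(c),\qquad
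\nu=\frac{e^{2h_\infty(\y)}}{2\pi e\,c_0^2}=e^{-2J_\infty(\y)},
\]
where $h_\infty(\y)=h(\y_0|\y_{<0})$ is the entropy rate. We call $\y$ a \emph{moving average} if $\y=a*\n$ for a filter $a$ and an i.i.d.\ noise $\n$ of mean zero and variance one.
\end{definition}

For a moving average, $a=cu$ with $u$ all-pass, so $\y=c*\vv$ with $\vv=u*\n$. Since $c$ is outer, $\y_{<0}$ and $\vv_{<0}$ have the same closed linear span, and hence generate the same $\sigma$-field.

\begin{definition}
The entropy power, entropy increment, and Fisher information of the noise are
\[
N=\frac{e^{2h(\n_0)}}{2\pi e},\qquad D(t)=h(\n_0+\sqrt t\,\z)-h(\n_0),\qquad
F=\sup_{\psi\in C_c^\infty}\frac{(\E\psi'(\n_0))^2}{\E\psi(\n_0)^2}\in[1,\infty].
\]
\end{definition}

We abbreviate $\E\psi(\n_0)$ to $\E\psi$. If $F<\infty$, the noise has an absolutely continuous density $f$, and $F=\E\rho^2$ for the score $\rho=-f'/f$ \cite[Ch.~4]{Huber}. The function $t\mapsto h(\n_0+\sqrt t\,\z)$ is concave and tends to $h(\n_0)$ as $t\downarrow0$. De Bruijn's identity gives $D(t)\le tF/2$ \cite{CT}.

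The second part of the next lemma is Shannon's entropy-gain formula. That formula needs care for nonminimum-phase filters \cite{DMO}, so we include a proof.

\begin{lemma}\label{allpass}
Let $u$ be all-pass. If $\x$ is a zero-mean process whose covariance matrix is bounded on $\ell^2$, then for every $\tau>0$,
\begin{equation}\label{ap}
h\big((u*\x)_{0,\ldots,n-1}\big)\le\sum_{i=0}^{n-1}h(\x_i+\sqrt\tau\,\z)+o(n).
\end{equation}
Moreover, $h_\infty(u*\n)=h(\n_0)$, and every moving average has $\nu=N$.
\end{lemma}

\begin{IEEEproof}
Write the vector on the left as $A\x_{0,\ldots,n-1}+\mathbf r$, where $A=(u_{k-i})_{0\le k,i<n}$ is a contraction. Then $\E|\mathbf r|^2\le C\sum_j\min(|j|,n)u_j^2=o(n)$. Add the noise $\sqrt\tau\,\z$ to the first summand and $\sqrt{\varepsilon\tau}\,\z'$ to the second. This cannot decrease the entropy, and the two noisy summands are independent given $\x$. So the left side of \eqref{ap} is at most
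\[
\tfrac n2\log\big(2\pi e\tau(1+\varepsilon)\big)+I(\x;A\x_{0,\ldots,n-1}+\sqrt\tau\,\z)+I(\x;\mathbf r+\sqrt{\varepsilon\tau}\,\z').
\]
The last term is $o(n)$. Since $A$ is a contraction, data processing bounds the middle term by $\sum_iI(\x_i;\x_i+\sqrt\tau\,\z)$. Letting $\varepsilon\to0$ proves \eqref{ap}.

Taking $\x=\n$ and $\tau\to0$ gives $h_\infty(u*\n)\le h(\n_0)$. For the converse we use the Zamir--Feder inequality \cite{ZF}: $h(B\n)\ge nh(\n_0)+\frac12\log\det BB^T$ for a finite matrix $B$ with $n$ independent rows. Apply it to $B=(u_{k-i})_{0\le k<n,\,|i|\le l}$. The omitted terms are independent of $B\n$ and cannot lower the entropy, and $BB^T\to I$ as $l\to\infty$. Finally, $\y_0-c_0\vv_0$ is a function of the common past, so $h_\infty(\y)=h_\infty(\vv)+\log c_0$.
\end{IEEEproof}

A \emph{Schur function} is an analytic function bounded by one in the unit disk. All Schur functions here, including finite Blaschke products, have real coefficients. The following is classical and follows from Schur's algorithm \cite{Garnett}.

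\begin{lemma}\label{schur}
For real $\theta_0,\ldots,\theta_{m-1}$ the following are equivalent: they are the first coefficients of a Schur function; they are the first coefficients of a finite Blaschke product; the lower triangular Toeplitz matrix with this first column is a contraction.
\end{lemma}

\section{Fundamental Limits for a Given Spectrum and Negentropy Rate}

Our first result describes the errors at all horizons up to $m$ simultaneously.

\begin{theorem}\label{exact}
Fix $S$, $\nu\in(0,1]$, and $m\ge1$.
\begin{enumerate}
\item For every stationary process with these $S$ and $\nu$, there is a finite Blaschke product $\theta$ with $\theta(0)=\sqrt\nu$ such that $P_k\ge E_k(c\theta)$ for $k=1,\ldots,m$.
\item For every finite Blaschke product $\theta$ with $\theta(0)=\sqrt\nu$ and every $\varepsilon>0$, some moving average with exactly these $S$ and $\nu$ has $|P_k-E_k(c\theta)|<\varepsilon$ for $k=1,\ldots,m$.
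\end{enumerate}
\end{theorem}

The second part needs a noise of prescribed entropy whose past can almost be recovered through a noninvertible filter. We construct it first. For $\sigma>0$ and $0<p<1$, let $\mu_{\sigma,p}$ be the law of $\z$ conditioned on the set
\[
G=\{x:\ x^2/\sigma \bmod 1\in[0,p]\}.
\]
We shall use the Gaussian integral
\begin{equation}\label{fresnel}
\big|\E e^{i(\alpha\z^2+\beta\z)}\big|=(1+4\alpha^2)^{-1/4}\exp\Big(-\frac{\beta^2}{2(1+4\alpha^2)}\Big).
\end{equation}
It shows that, as $\sigma\to0$, the variable $\z^2/\sigma\bmod1$ becomes uniform and independent of $\z$. Hence $\PP(\z\in G)\to p$, and the variance $V$ of the symmetric law $\mu_{\sigma,p}$ tends to one. Its entropy power divided by its variance is
\begin{equation}\label{power}
\PP(\z\in G)^2\,e^{V-1}/V\longrightarrow p^2 .
\end{equation}
These limits are locally uniform in $p$.

\begin{proposition}\label{plate}
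Let $\theta$ be a Blaschke product with simple zeros $\lambda_1,\ldots,\lambda_d$. Suppose that their moduli are distinct apart from conjugate pairs, and that the nonreal zeros have arguments incommensurable with $\pi$. Let $0<p_0<r:=\prod_i|\lambda_i|$. Let $\n$ be i.i.d.\ with law $\mu_{\sigma,p}$, and $\vv=\theta*\n$. Then, as $\sigma\to0$ and $p\to p_0$, for every $x\in\ell^2(\mathbb Z_{\ge0})$,
\[
\mmse\big(\n[x]\,\big|\,\vv_{<0}\big)\to0,\qquad\text{where }\ \n[x]=\sum_{j\ge0}x_j\n_{-1-j}.
\]
\end{proposition}

\begin{IEEEproof}
We have $\vv_{-1-k}=\n[z^k\theta]$. The orthogonal complement $\mathcal K$ of the sequences $z^k\theta$, $k\ge0$, is the $d$-dimensional space of real sequences $s_j=\sum_i\alpha_i\lambda_i^j$. Norm it by $|s|_*=\max_i|\alpha_i|$. Put $\s=\sum_l\n[k^l]k^l$ for an orthonormal basis $k^l$ of $\mathcal K$. Then $\n[x]-\langle x,\s\rangle$ is a function of $\vv_{<0}$ for every $x$, and in particular so is $\n_{-1-j}-\s_j$.

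Let $\s'$ be a conditionally independent copy of $\s$ given $\vv_{<0}$. It suffices to prove $\s'-\s\to0$ in mean square. The fourth moments of $\s$ are bounded, so convergence in probability is enough. Call $s\in\mathcal K$ \emph{consistent} if $\n_{-1-j}+s_j\in G$ for all $j\ge0$. The difference $\s'-\s$ is almost surely consistent. It therefore suffices to show, for fixed $0<\delta<R$, that the probability that some consistent $s$ has $\delta\le|s|_*\le R$ tends to zero. Fix $p_1\in(p_0,r)$.

\emph{Step 1: one sample.} There are $K,\eta>0$ such that, eventually, for all $K\sigma\le|w|\le dR$,
\begin{equation}\label{test}
\PP\big(\n_0+w'\in G\text{ for some }w'\text{ with }|w'-w|\le\eta\sigma\big)\le p_1 .
\end{equation}
Indeed, take $\varepsilon$ with $p_0+3\varepsilon<p_1$, and $R'$ with $\PP(|\n_0|>R')\le\varepsilon$. For small $\eta$ and $|\n_0|\le R'$, the event in \eqref{test} puts $(\n_0+w)^2/\sigma$ within $\varepsilon$ of $[0,p]$ modulo one. Along any sequence with $\sigma\to0$ and $|w|/\sigma\to\infty$, the pair $(\z^2/\sigma,(\z+w)^2/\sigma)$ becomes uniform on the torus, because its nontrivial Fourier coefficients tend to zero by \eqref{fresnel}. Along such a sequence the probability in \eqref{test} has upper limit at most $p_0+3\varepsilon$. This proves the claim.

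\emph{Step 2: many samples.} Let $n(s)$ be the least $n$ with $\max_i|\alpha_i\lambda_i^n|\le\sigma$. For each $\varepsilon>0$, once $n=n(s)$ is large enough, at least $(1-\varepsilon)n$ indices $j<n$ have $|s_j|\ge K\sigma$, uniformly in $s$ and $\sigma$.

To see this, group conjugate terms to write $s_j=\sum_lA_lr_l^j\cos(j\phi_l+\psi_l)$, with $A_l\ge0$ and distinct $r_l<1$. For a real zero the cosine is $\pm1$. Fix a large $\Lambda$. For all $j<n$ but a number bounded in terms of $\Lambda$ and $\theta$, the largest amplitude $A_lr_l^j$ exceeds both $\Lambda\sigma$ and $\Lambda$ times every other amplitude. Irrational rotations equidistribute uniformly in the initial phase. So all cosines have modulus at least $\Lambda^{-1/2}$ for all but $O(\Lambda^{-1/2})n+o(n)$ indices. At the remaining indices $|s_j|\ge(\Lambda^{1/2}-d)\sigma$, as required.

\emph{Step 3: counting.} The set $\{s:n(s)=n,\ |s|_*\le R\}$ lies in the region $|\alpha_i|\le\sigma|\lambda_i|^{-n}$. It therefore contains an $(\eta\sigma/d)$-net of at most $Cr^{-n}$ points, with $C$ independent of $n$ and $\sigma$. If $s$ is consistent, then for every $j$ the event in \eqref{test} occurs for $\n_{-1-j}$, with $w$ the $j$th coordinate of the nearest net point. For a fixed net point these events are independent. By Steps 1 and 2, they all occur with probability at most $p_1^{(1-\varepsilon)n}$.

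Choose $\varepsilon$ with $p_1^{1-\varepsilon}<r$. The condition $|s|_*\ge\delta$ forces $n(s)\ge n_0$, where $n_0\to\infty$ as $\sigma\to0$. The probability in question is at most $C\sum_{n\ge n_0}(p_1^{1-\varepsilon}/r)^n$, which tends to zero.
\end{IEEEproof}

We can now prove Theorem~\ref{exact}.

\begin{IEEEproof}
1) By \eqref{one}, $P_1\ge\nu c_0^2>0$. The normalized innovations $\boldsymbol\epsilon_k=(\y_k-\E(\y_k|\y_{<k}))/\sqrt{P_1}$ are orthonormal. The filter $\gamma_j=\E\y_j\boldsymbol\epsilon_0$ is causal, and $\gamma_0=\sqrt{P_1}$. The $k$-step error has inner product $\gamma_j$ with $\boldsymbol\epsilon_{k-1-j}$ for $0\le j<k$, so Bessel's inequality gives $P_k\ge E_k(\gamma)$.

The process $\y-\gamma*\boldsymbol\epsilon$ is uncorrelated with $\boldsymbol\epsilon$ at all lags. Hence $|\gamma|\le|c|$ on the circle, and, since $c$ is outer, also in the disk. Thus $\gamma/c$ is a Schur function with value at least $\sqrt\nu$ at zero. Scale it down to make this value $\sqrt\nu$, and apply Lemma~\ref{schur}.

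2) If $\nu=1$, then $\theta=1$ and the Gaussian process works. Otherwise, move the zeros of $\theta$ slightly so that they satisfy the hypotheses of Proposition~\ref{plate} with $r>p_0:=\sqrt\nu$. This changes $E_1(c\theta),\ldots,E_m(c\theta)$ arbitrarily little. By \eqref{power} and the intermediate value theorem, we can choose $p=p(\sigma)\to p_0$ so that the left side of \eqref{power} equals $\nu$.

Let $a=c\theta$ and $\y=a*\n/\sqrt V$. This moving average has spectrum $S$ and, by Lemma~\ref{allpass}, the prescribed $\nu$. We have
\[
\sqrt V\,\y_{k-1}=\sum_{j=0}^{k-1}a_j\n_{k-1-j}+\n\big[(a_{k+j})_{j\ge0}\big].
\]
The first term is independent of $\n_{<0}$. The second can be estimated from $\y_{<0}$ with vanishing error, by Proposition~\ref{plate}. Hence $P_k\to E_k(a)$.
\end{IEEEproof}

Together with Lemma~\ref{schur}, the theorem gives the following.

\begin{corollary}\label{program}
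The infimum of $P_m$ over stationary processes with given $S$ and $\nu\in(0,1]$ equals
\begin{equation}\label{B}
B_m=\min_\Theta\big|\Theta\,(c_0,\ldots,c_{m-1})^T\big|^2,
\end{equation}
where $\Theta$ ranges over real lower triangular Toeplitz contractions with diagonal $\sqrt\nu$. The infimum over moving averages is the same.
\end{corollary}

\subsection{Special Cases}

For $m=2$ the constraint is $|\theta_1|\le1-\nu$, so
\[
B_2=\nu c_0^2+\big(\sqrt\nu\,|c_1|-(1-\nu)c_0\big)_+^2 .
\]
This is less than $\nu L_2$ whenever $\nu<1$ and $c_1\ne0$. The worst spectrum can be found for every $m$.

\begin{corollary}\label{geometric}
Every stationary process satisfies $P_m\ge\nu^mL_m=e^{-2mJ_\infty}L_m$. For each $m$ and $\nu\in(0,1]$ the factor is the best possible, even for moving averages.
\end{corollary}

\begin{IEEEproof}
The singular values of $\Theta$ are at most one and have product $\nu^{m/2}$, so each is at least $\nu^{m/2}$. For sharpness, let $r=\sqrt\nu$, $\theta=(r-z)/(1-rz)$, and $c=\exp\sum_{j=1}^{m-1}(z/r)^j/j$. Then $c$ is outer. Modulo $z^m$ we have $c=1/(1-z/r)$ and $c\theta=r/(1-rz)$, so $E_m(c\theta)=r^{2m}E_m(c)$.
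\end{IEEEproof}

\subsection{Relation to the Kolmogorov--Szeg\H{o} Formula}

The causal factors of $S$ are the products of $c$ with inner functions. Thus \eqref{B} can be rewritten as
\[
B_m=\min\Big\{E_m(a):\ a\text{ causal},\ |a|^2=S,\ a_0^2=\frac{e^{2h_\infty(\y)}}{2\pi e}\Big\}.
\]
For $m=1$ this is the right side of \eqref{one}. When $J_\infty=0$ only $a=\pm c$ is admissible, and we recover the classical formula at every horizon.

\section{Fundamental Limits for a Given Noise}

The noise in Proposition~\ref{plate} was tailored to the filter. From now on the law of $\n_0$ is fixed, as in \cite{Kanter}, and $K_m$ denotes the infimum of $P_m/L_m$ over all its moving averages.

\begin{observation}\label{reduce}
For an all-pass $u$ and a unit vector $b\in\mathbb R^m$, let
\[
R(u,b)=\mmse\Big(\sum_{k=0}^{m-1}b_k\vv_k\,\Big|\,\vv_{<0}\Big),\qquad\vv=u*\n.
\]
Then $K_m=\inf_{u,b}R(u,b)$. Indeed, $P_m/L_m=R(u,b)$ with $b_k=c_{m-1-k}/\sqrt{L_m}$. Conversely, any $c_0>0,c_1,\ldots,c_{m-1}$ are the first taps of the exponential of a polynomial, which is outer, and $R$ is continuous and even in $b$. In particular, $K_m$ is nonincreasing in $m$.
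\end{observation}

\begin{theorem}\label{entropic}
If $h(\n_0)>-\infty$, then
\begin{equation}\label{ent}
K_m\ge\sup_{t>0}\frac{mt}{e^{2mD(t)}-1}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $u,b$ and put $R=R(u,b)$. Cut $\vv$ into blocks $\mathbf V_k=\vv_{km,\ldots,km+m-1}$, and perturb each in the direction $b$:
\[
\mathbf V'_k=\mathbf V_k+\sqrt{mt}\,\z_kb .
\]
The perturbed sequence is $u*(\n+\g)$, where $\g$ is Gaussian and independent of $\n$. The covariance matrix of $\g$ is bounded, and its variances are $m$-periodic with average $t$, since $u$ is all-pass. Lemma~\ref{allpass} and concavity, followed by $\tau\to0$, give
\[
\limsup_{n\to\infty}\tfrac1n\,h(\mathbf V'_0,\ldots,\mathbf V'_{n-1})\le m\,h(\n_0+\sqrt t\,\z).
\]
By the chain rule and further conditioning, the left side is at least $h(\mathbf V'_0|\vv_{<0})$. Also $h(\mathbf V_0|\vv_{<0})=mh(\n_0)$. Subtracting, we obtain $I(\z_0;\mathbf V'_0,\vv_{<0})\le mD(t)$.

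On the other hand, $\langle b,\mathbf V_0'\rangle-\E(\langle b,\mathbf V_0\rangle|\vv_{<0})$ equals $\sqrt{mt}\,\z_0$ plus an independent error of variance $R$. So $\z_0$ can be estimated with mean-square error $R/(R+mt)$, and the mutual information is at least $\frac12\log(1+mt/R)$. Rearranging gives \eqref{ent}.
\end{IEEEproof}

For $m=1$, letting $t\to\infty$ in \eqref{ent} gives Kanter's bound $K_1\ge N$. Since $D(t)\to0$ as $t\to0$, it also gives $K_m\ge e^{-o(m)}$, so no single noise of finite entropy shows the geometric decay of Corollary~\ref{geometric}. Finally, letting $t\to0$ and using $D(t)\le tF/2$ gives $K_m\ge1/F$. This last bound is exact in the limit.

\begin{theorem}\label{limit}
For every noise of mean zero and variance one, $K_m\downarrow1/F$ as $m\to\infty$, where $1/\infty=0$.
\end{theorem}

For the proof we reduce prediction to the recovery of a missing frequency band. For $\beta\in(0,1]$, let $\Pi$ be the ideal low-pass filter on $|\omega|\le\pi\beta$, acting on stationary processes as a spectral projection of the shift. Its taps satisfy $\ell_0=\sum_k\ell_k^2=\beta$ and $|\ell_k|\le\beta$. Put $\et=\Pi\n$, let $\HH_\beta$ be the $\sigma$-field generated by the whole trajectory of $\n-\et$, and let
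\[
\e_k=\n_k-\E(\n_k|\HH_\beta).
\]
Conditioning on $\HH_\beta$ commutes with the shift. Thus the map $\x\mapsto\x-\E(\x|\HH_\beta)$ commutes with filters and can only decrease spectral measures. In particular, $\e$ has a spectral density $s_\beta\le1$ that vanishes outside the band.

\begin{proposition}\label{stagger}
Fix $\kappa_0,\kappa_1\ge0$ and $\varepsilon\in(0,1]$. Put $\Delta(\beta)=\int(s_\beta-\kappa_0-\kappa_1\beta)_+$ and $\beta_j=\min\{1,\varepsilon(1+\varepsilon)^j/m\}$. Then
\begin{equation}\label{upper}
K_m\le\kappa_0+\kappa_1\frac{1+2\varepsilon+o(1)}{m}+C_\varepsilon\,m\sum_{j\ge0}(1+\varepsilon)^{-4j}\Delta(\beta_j),
\end{equation}
where $o(1)$ refers to $m\to\infty$ and $C_\varepsilon$ depends only on $\varepsilon$.
\end{proposition}

\begin{IEEEproof}
Let $\n^j$ be the component of $\n$ in the band $W_j=\{\pi\beta_{j-1}<|\omega|\le\pi\beta_j\}$, with $\beta_{-1}=0$. Only finitely many bands are nonempty. For a large integer $\tau$, consider the all-pass output
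\[
\vv_k=\sum_j\n^j_{k+j\tau},
\]
in which higher bands arrive earlier. The quantity to be predicted is the sum over $j$ of $\mathbf X_j=\sum_kb_k\n^j_k$, shifted by $j\tau$.

Approximate $\E(\mathbf X_j|\HH_{\beta_j})$ in mean square by a Lipschitz function of finitely many $\n^i_k$ with $i>j$. After the shift, its arguments are $\n^i_{k+j\tau}$. Each is the $W_i$-component of $\vv$ at time $k-(i-j)\tau$, so its distance from the span of $\vv_{<0}$ tends to zero as $\tau\to\infty$. The residuals $\mathbf X_j-\E(\mathbf X_j|\HH_{\beta_j})$ have spectra in disjoint bands, and are therefore orthogonal after any shifts. Observation~\ref{reduce} now yields
\begin{equation}\label{bands}
K_m\le\sum_j\int_{W_j}|b|^2s_{\beta_j}.
\end{equation}

Take $b_k=\sqrt{2/(m+1)}\,\sin(\pi(k+1)/(m+1))$. Its second differences have $\ell^1$ norm $O(m^{-3/2})$, so its transfer function satisfies $|b|^2\le Cm(1+m|\omega|)^{-4}$. On $W_j$ this is at most $C_\varepsilon m(1+\varepsilon)^{-4j}$. Moreover,
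\[
\int\omega^2|b|^2=\int4\sin^2(\omega/2)\,|b|^2+O(m^{-3})=\frac{\pi^2+o(1)}{m^2},
\]
so $\int|\omega||b|^2\le(\pi+o(1))/m$. On $W_j$ we have $\beta_j\le(1+\varepsilon)|\omega|/\pi+\varepsilon/m$. Inserting these estimates in \eqref{bands} proves \eqref{upper}.
\end{IEEEproof}

Two elementary facts will be used to estimate $\Delta$. First, the spectral measures of jointly stationary $\x,\x'$ differ in total variation by at most
\begin{equation}\label{tv}
\|\x-\x'\|\,(\|\x\|+\|\x'\|).
\end{equation}
Second, let $\chi$ be bounded and $\phi$ square integrable, with $\E\chi=\E\phi=0$. Then
\begin{equation}\label{quad}
\chi(\n_i)\,(\Pi\phi(\n))_i=\beta\chi(\n_i)\phi(\n_i)+\sum_{k\ne i}\ell_{i-k}\chi(\n_i)\phi(\n_k).
\end{equation}
The last sum has variance $(\beta-\beta^2)\E\chi^2\,\E\phi^2$ and covariance $\ell_j^2(\E\chi\phi)^2$ at lag $j\ne0$. Its spectral density is thus $O(\beta)$, and so $\|\Pi[\chi(\n)\Pi\phi(\n)]\|=O(\beta)$. If $\E\chi\phi=0$, the process \eqref{quad} is white, with variance $\beta\,\E\chi^2\,\E\phi^2+O(\beta^2)$.

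We now prove Theorem~\ref{limit}.

\begin{IEEEproof}
Only the upper bound remains. Let $\psi$ be bounded with two bounded derivatives, and suppose $\E\psi=0$ and $\E\psi'=1$. Put $\x=\et+\Pi\psi(\n-\et)$. Then $\n-\x$ is $\HH_\beta$-measurable, so $\e=\x-\E(\x|\HH_\beta)$. By Taylor's formula,
\[
\x=\Pi\psi(\n)-\Pi\big[(\psi'(\n)-1)\et\big]+\Pi\mathbf r,\qquad|\mathbf r|\le C\min(\et^2,|\et|).
\]
The middle term has norm $O(\beta)$ by \eqref{quad}. As $\beta\to0$, the variable $\et_0/\sqrt\beta$ has variance one and tends in law to $\z$, by Lindeberg's theorem. Its square is therefore uniformly integrable, and $\|\mathbf r\|=o(\sqrt\beta)$.

The first term has spectral density $\E\psi^2$ on the band. So \eqref{tv} gives $\Delta(\beta)=o(\beta)$ for $\kappa_0=\E\psi^2$ and $\kappa_1=0$. Since also $\Delta(\beta)\le\beta$, dominated convergence in \eqref{upper} gives $\lim K_m\le\E\psi^2$. Centering and rescaling the test functions in the definition of $F$ shows that $\inf_\psi\E\psi^2\le1/F$.
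\end{IEEEproof}

Stam's inequality $N\ge1/F$ is strict for non-Gaussian laws of finite entropy \cite{Carlen}. Hence, for every such noise, the inequality $P_m\ge NL_m$ fails for some moving average at every large horizon. For Laplace noise, for instance, $N=e/\pi\approx0.87$, whereas $K_m\downarrow1/2$.

\section{Fundamental Limits as a Function of the Horizon}

\subsection{Log-Concave Noise}

Let $f$ be log-concave, and let $A(\delta)=\int\sqrt{f(x)f(x+\delta)}\,dx$. By Pr\'ekopa's theorem, $-\log A$ is convex and even. Define $\delta_n>0$ by $A(\delta_n)=e^{-1/n}$. This is the order of the smallest shift of the noise that $n$ samples can detect. Convexity gives
\begin{equation}\label{convex}
\delta_n\le\max(1,m/n)\,\delta_m,\qquad A(x)^n\le e^{-x/\delta_n}\quad(x\ge\delta_n).
\end{equation}

\begin{theorem}\label{logconcave}
There is an absolute constant $C$ such that, for every log-concave noise of variance one and every $m\ge1$,
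\[
C^{-1}m\delta_m^2\le K_m\le Cm\delta_m^2 .
\]
In this class the bound \eqref{ent} is sharp within an absolute constant.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} Let $\n'$ be a conditionally independent copy of $\n$ given $\HH_\beta$. Then $\dd=\n-\n'$ is stationary and symmetric, $\dd=\Pi\dd$, and $\|\dd\|=\sqrt2\,\|\e\|$. Put $\mathbf M=\min_{0\le k<n}\dd_k$.

If $\mathbf M\ge x>0$, log-concavity gives $f(\n_k-x)f(\n'_k+x)\ge f(\n_k)f(\n'_k)$ for $0\le k<n$. By the Cauchy--Schwarz inequality,
\[
\PP(\mathbf M\ge x)\le\E\prod_{k=0}^{n-1}\Big(\frac{f(\n_k-x)}{f(\n_k)}\Big)^{1/4}\Big(\frac{f(\n'_k+x)}{f(\n'_k)}\Big)^{1/4}\le A(x)^n .
\]
Thus $\|\mathbf M_+\|^2\le3\delta_n^2$ by \eqref{convex}. Now $(\dd_0)_+\le\mathbf M_++\sum_{k=0}^{n-2}|\dd_{k+1}-\dd_k|$, and $\|\dd_1-\dd_0\|\le\pi\beta\|\dd\|$ because $\dd$ is band-limited. Hence
\[
\|\e\|=\|(\dd_0)_+\|\le\sqrt3\,\delta_n+\sqrt2\,\pi\beta(n-1)\|\e\| .
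\]
With $n=\lceil1/(9\beta)\rceil$ we get $\int s_\beta=\|\e\|^2\le12\delta_n^2$. Apply \eqref{upper} with $\kappa_0=\kappa_1=0$ and $\varepsilon=1$. By \eqref{convex}, $\Delta(\beta_j)\le C4^j\delta_m^2$, and summing proves the upper bound.

\emph{Lower bound.} A log-concave density of variance one has $f^*:=\sup f\le1$ \cite{LV}. If $\{f\ge f^*/2\}$ has length $l$, then $\{f\ge2^{-k}f^*\}$ has length at most $kl$. So $1\le f^*l\sum_{k\ge1}k2^{-k}$, and $l\ge1/2$.

Let $\delta\le1/2$, let $\bar f$ be the density of $\n_0+\delta\z$, and put $\Lambda(x,w)=f(x-\delta w)/\bar f(x)$. Since $l\ge\delta$, there is a unit interval of values $w'$, containing $w$ in its closure, on which $f(x-\delta w')\ge f(x-\delta w)/2$. Hence $\log\Lambda\le C(1+w^2)$. We have
\[
D(\delta^2)=I(\z;\n_0+\delta\z)=\E\int(\Lambda\log\Lambda-\Lambda+1)(x,\z)\,\bar f(x)\,dx,
\]
and $\Lambda\log\Lambda-\Lambda+1\le C(1+\log_+\Lambda)(\sqrt\Lambda-1)^2$. Let $H(x)=\sqrt{2-2A(x)}$ be the Hellinger distance between $f$ and its shift by $x$. Convexity of the squared Hellinger distance gives
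\[
D(\delta^2)\le C\,\E\big[(1+\z^2)H^2(\delta(\z-\z'))\big]\le C'H^2(\delta).
\]
The last step uses $H(w\delta)\le(1+|w|)H(\delta)$, which holds because $H$ is subadditive and nondecreasing on $[0,\infty)$.

Take $\delta=\min(\delta_m,1/2)$. Then $D(\delta^2)\le2C'/m$, so the right side of \eqref{ent} is at least $m\delta^2/(e^{4C'}-1)$. Finally, the inequalities of Cauchy--Schwarz and Chebyshev give $A(x)\le4/x$. Thus $\delta_m\le4e$ and $\delta\ge\delta_m/(8e)$.
\end{IEEEproof}

For uniform and exponential noise, $1-A(\delta)\asymp\delta$, so $K_m\asymp1/m$. For uniform noise this should be compared with $K_1\ge6/(\pi e)>0.70$. For the triangular density, $1-A(\delta)\asymp\delta^2\log(1/\delta)$, so $K_m\asymp1/\log(m+1)$.

\subsection{Noise of Finite Fisher Information}

When $F<\infty$, it remains to ask how fast $K_m$ approaches $1/F$. For a symmetric smooth density put $\Gamma=\Var\rho'(\n_0)/F^2$. This is the square of Efron's statistical curvature of the location family \cite{Efron}.

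\begin{theorem}\label{smooth}
If the noise is non-Gaussian and $F<\infty$, then $\inf_m m(FK_m-1)>0$. If moreover $f$ is positive and symmetric, $\E\n_0^8<\infty$, and $\rho',\rho'',\rho'''$ are bounded, then
\[
\frac\Gamma2\le\liminf_{m\to\infty}m(FK_m-1)\le\limsup_{m\to\infty}m(FK_m-1)\le\Gamma .
\]
\end{theorem}

\begin{IEEEproof}
\emph{Lower bounds.} Fix $u,b$. Let $Q$ project $\ell^2(\mathbb Z)$ onto the closed span of the rows $(u_{k-i})_i$, $k\ge0$, and put $w_i=\sum_kb_ku_{k-i}$. The target is $\sum_iw_i\n_i$, with $|w|=1$ and $Qw=w$.

The diagonal $Q_{ii}=\sum_{l\ge-i}u_l^2$ is nondecreasing in $i$, and Cauchy--Schwarz gives $w_i^2\le Q_{ii}-Q_{i-m,i-m}$. Telescoping shows that $\sum_{i:Q_{ii}\le x}w_i^2\le mx$. With $\alpha_i=\min\{1,1/(mQ_{ii})\}$, it follows that
\begin{equation}\label{q}
q:=\sum_iw_i^2\alpha_iQ_{ii}\ge\int_0^{1/m}(1-mx)\,dx=\frac1{2m}.
\end{equation}

Let $\chi$ be bounded and $C^1$, with bounded derivative and $\E\chi=0$. Put $\phi=\rho\chi-\chi'$, which has mean zero. Consider the vector field $\mathbf U_i=w_i+\sum_kQ_{ik}\alpha_kw_k\chi(\n_k)$, which lies in the range of $Q$, and
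\[
\mathbf W=\sum_i\big(\rho(\n_i)\mathbf U_i-\partial_i\mathbf U_i\big)
=\sum_iw_i(\rho+\alpha_iQ_{ii}\phi)(\n_i)+\sum_{i\ne k}Q_{ik}\alpha_kw_k\,\rho(\n_i)\chi(\n_k).
\]
Terms with different index sets are orthogonal. Using $\sum_iQ_{ik}^2=Q_{kk}$, $\alpha_k\le1$, and $\alpha_kQ_{kk}\le1/m$, we find that the sums converge in mean square and that
\begin{equation}\label{W}
\|\mathbf W\|^2\le F+q\Big[2\E\rho\phi+F\,\E\chi^2+(\E\rho\chi)^2+\tfrac1m\E\phi^2\Big].
\end{equation}

Let $\Phi$ be a smooth compactly supported function of finitely many $\vv_k$ with $k<0$. Its gradient with respect to $\n$ lies in $\ker Q$. Integrating by parts, first with $i,k$ restricted to a finite set, gives
\[
\E\Big[\Big(\sum_iw_i\n_i-\Phi\Big)\mathbf W\Big]=\E\langle w-\nabla\Phi,\mathbf U\rangle=1 .
\]
Such $\Phi$ are dense among the square integrable predictors, so $1/R(u,b)\le\|\mathbf W\|^2$.

If some $\chi$ has $\E\rho\phi\ne0$, a small multiple of $\pm\chi$ makes the bracket in \eqref{W} negative uniformly in $m$, and \eqref{q} proves the first assertion. Otherwise, $\E(\rho^2\chi-\rho\chi')=F\,\E\chi$ for all $\chi\in C_c^\infty$. This says that $(\log f)''=-F$ on $\{f>0\}$. As $f$ is continuous, it is then Gaussian.

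In the smooth symmetric case take $\chi=1-\rho'/F$. Then $\E\rho\phi=\E\rho'\chi=-F\Gamma$, $\E\chi^2=\Gamma$, and $\E\rho\chi=0$. The bracket is $-F\Gamma+O(1/m)$, which gives the constant $\Gamma/2$.

\emph{Upper bound.} Keep this $\chi$, and put $\psi=\rho/F$, $\g=\Pi\psi(\n)$, and $\dd=\e-\g$. Integration by parts as above gives $\E(\g|\HH_\beta)=0$. Since $\E\n_0\psi(\n_0)=\E\psi^2=1/F$, the processes $\g$ and $\dd$ are uncorrelated at all lags. So $\dd$ has spectral density $s_\beta-1/F$ on the band.

For $\x=\et$ or $\x=\e$, define
\[
\mathbf X(\x)=\Pi\big[\x+\psi(\n-\x)-\psi(\n)\big]
=\Pi\big[\chi(\n)\x+\tfrac12\psi''(\n)\x^2+O(|\x|^3)\big].
\]
The process $\n-\g-\mathbf X(\x)$ is $\HH_\beta$-measurable. Therefore $\dd=\mathbf X(\x)-\E(\mathbf X(\x)|\HH_\beta)$, and the spectral measure of $\dd$ is at most that of $\mathbf X(\x)$.

By the Marcinkiewicz--Zygmund inequality and the identity $\e=\et-\E(\et|\HH_\beta)$, the processes $\et,\e,\g$ have $\mathcal L_8$ norms $O(\beta^{1/2})$, and $\|\e_1-\e_0\|_4=O(\beta^{3/2})$. The choice $\x=\et$, together with \eqref{quad}, now gives $\|\dd\|=O(\beta)$.

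We next claim that $\|\Pi[\zeta(\n)\mathbf p]\|=o(\beta)$ whenever $\zeta$ is bounded with $\E\zeta=0$, and $\mathbf p$ is jointly stationary with $\n$ and satisfies
\[
\|\mathbf p\|=O(\beta),\qquad\|\mathbf p_1-\mathbf p_0\|=O(\beta^2),\qquad\|\mathbf p\|_4=O(1).
\]
Let a bar denote the average over times $0,\ldots,n-1$, where $n=\lceil\beta^{-1/2}\rceil$. For small $\beta$ this averaging filter has gain at least $1/2$ on the band, so it suffices to bound $\|\overline{\zeta(\n)\mathbf p}\|$. Replacing $\mathbf p$ by $\mathbf p_0$ costs $O(n\beta^2)=o(\beta)$. For every $\varepsilon>0$,
\[
\|\mathbf p_0\,\overline{\zeta(\n)}\|\le\varepsilon\|\mathbf p\|+C\|\mathbf p\|_4\,\PP\big(|\overline{\zeta(\n)}|>\varepsilon\big)^{1/4}.
\]
The probability is exponentially small in $n$ by Hoeffding's inequality, and the claim follows.

Apply the claim to $(\zeta,\mathbf p)=(\chi,\dd)$ and to $(\psi'',\e^2)$, where $\E\psi''=0$ by symmetry. It gives $\mathbf X(\e)=\Pi[\chi(\n)\g]+o(\beta)$ in mean square. Since $\E\chi\psi=0$, the process $\chi(\n)\g$ is white with variance $\beta\Gamma/F+O(\beta^2)$, by \eqref{quad}. So \eqref{tv} gives $\Delta(\beta)=o(\beta^2)$ for $\kappa_0=1/F$ and $\kappa_1=\Gamma/F$. By dominated convergence, the last term of \eqref{upper} is $o(1/m)$. Let $m\to\infty$, and then $\varepsilon\to0$.
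\end{IEEEproof}

For logistic noise, for example, $1/F=9/\pi^2$ and $\Gamma=1/5$.

\section{Conclusion}

The spectrum and the negentropy rate determine an exact limit for $m$-step prediction, and its worst case is $e^{-2mJ_\infty}$ times the linear error. For a fixed i.i.d.\ noise, the sharp constant over all horizons is the inverse Fisher information. We have not determined $K_m$ exactly at finite horizons, nor closed the factor of two in Theorem~\ref{smooth}. The multi-step limits for other $\mathcal L_p$ norms, and with causal side information, are also left open.

\end{document}
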